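\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\ii}[1]{\operatorname{I}\{#1\}}
\newcommand{\D}{\overset{\operatorname{D}}=}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\si}{\sigma}

\title{A short proof of Pinelis's exact lower bounds\\ on Winsorized exponential moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For random variables $X$ with $\E X\ge0$ and $\E X^2\le\si^2$, Pinelis found the minimum of $\E e^{c\min(1,X)}$, both for a fixed $c>0$ and over all $c>0$. A short proof of his theorem is given, including all cases of equality. Both bounds are read off from a single inequality, which is affine in $\P(X\ge1)$, and no optimization over two-point distributions is needed. The same inequality yields his exact bound for the truncation $X\ii{X<1}$ with $c>0$ fixed.
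\end{abstract}

\section{Introduction}\label{intro}

In Cram\'er's method for large deviations, the distribution of a random variable (r.v.) $X$ is reweighted by the density $e^{cX}/\E e^{cX}$, with $c>0$. If $X$ is only known to have two finite moments, then the exponent has to be capped first, for instance by passing to the Winsorized r.v.\ $1\wedge X=\min(1,X)$ or to the truncated r.v.\ $X\ii{X<1}$, where $\ii{\cdot}$ denotes the indicator. Upper estimates for the reweighted distribution then depend on lower estimates for the normalizing constant.

Pinelis \cite{pin} obtained the best possible such estimates under the conditions $\E X\ge0$ and $\E X^2\le\si^2$. His main result, \cite[Theorem~2.2]{pin}, identifies the only distribution that minimizes $\E e^{c(1\wedge X)}$ for a given $c>0$, and also the only $c>0$ for which this minimum is smallest. The first assertion is proved there with a quadratic minorant. The second takes a separate minimization in two variables, supported by a sign analysis of a transcendental function.

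Here both assertions are derived from one inequality, obtained from a tangent line to the exponential function and the nonnegativity of a square. It bounds $\E e^{c(1\wedge X)}$ from below by a weighted mean of two explicit numbers, which depend on a free parameter. Making the two numbers equal gives the bound for a fixed $c$. Holding the first number constant while $c$ varies gives the bound for all $c$, and with it the uniqueness of the optimal parameters. No result of \cite{pin} is used in the proofs.

\section{Results}\label{results}

Fix a real $\si>0$. Throughout, $X$ is an arbitrary r.v.\ satisfying
\begin{equation}\label{eq:class}
\E X\ge0\quad\text{and}\quad\E X^2\le\si^2.
\end{equation}
We keep the notation of \cite{pin}. For $a,b>0$, the r.v.\ $X_{a,b}$ takes the values $-a$ and $b$ with probabilities $\frac b{a+b}$ and $\frac a{a+b}$. This is the only zero-mean distribution on $\{-a,b\}$, and its second moment is $ab$. Equality in distribution is written as $\D$. We shall also use the function
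\begin{equation*}
g(t):=e^t\,(1-t/2).
\end{equation*}
For $t<0$ one has $1-t/2<1-t<e^{-t}$, and so $g(t)<1$.

\subsection{Winsorization}\label{win}

Put $W(x):=1\wedge x$. For $a\ge0$ and $c>0$, let
\begin{equation*}
b^*_{a,c}:=\frac{2(e^{c+ac}-1)-ac}c,
\end{equation*}
and for $0<a<\si^2$, let
\begin{equation*}
\ell_1(a):=\ln\frac a{\si^2}-\frac{2(a+1)(a-\si^2)}{a^2+\si^2}.
\end{equation*}
The parameters of the extremal distributions come from two equations.

\begin{proposition}\label{prop:win}\
\begin{enumerate}[(I)]
\item For each $c>0$, exactly one $a>0$ satisfies $a\,b^*_{a,c}=\si^2$. If it is denoted by $a_{c,\si}$, then $b_{c,\si}:=\si^2/a_{c,\si}>1$.
\item One has $\ell_1(0+)=-\infty$ and $\ell_1(\si^2/2)>0$. In particular, $\ell_1$ has a zero in $(0,\si^2)$.
\end{enumerate}
\end{proposition}

All proofs are given in Section~\ref{proofs}. Let $a_\si$ be any zero of $\ell_1$ in $(0,\si^2)$; that there is only one will be part of the theorem. Put
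\begin{equation*}
b_\si:=\si^2/a_\si>1\quad\text{and}\quad c_\si:=\frac{\ln b_\si}{1+a_\si}>0.
\end{equation*}

\begin{theorem}[Pinelis \cite{pin}]\label{th:win}
Under \eqref{eq:class}, for every $c>0$,
\begin{align}
\E e^{cW(X)}&\ge L_{W;c,\si}:=\E\exp\{c\,W(X_{a_{c,\si},b_{c,\si}})\}\label{eq:fixed}\\
&\ge L_{W;\si}:=\E\exp\{c_\si W(X_{a_\si,b_\si})\}.\label{eq:any}
\end{align}
Equality holds in \eqref{eq:fixed} if and only if $X\D X_{a_{c,\si},b_{c,\si}}$, and in \eqref{eq:any} if and only if $c=c_\si$. The parameters are related by
\begin{equation}\label{eq:ident}
a_\si=a_{c_\si,\si}\quad\text{and}\quad b_\si=b_{c_\si,\si}=b^*_{a_\si,c_\si}.
\end{equation}
Finally, $\ell_1<0$ on $(0,a_\si)$ and $\ell_1>0$ on $(a_\si,\si^2)$.
\end{theorem}

The proof produces the two bounds in the form
\begin{equation}\label{eq:values}
L_{W;c,\si}=g(-c\,a_{c,\si})\quad\text{and}\quad L_{W;\si}=g(c_\si).
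\end{equation}
Since $L_{W;\si}>0$, the second formula shows that $c_\si<2$ for every $\si>0$.

\subsection{Truncation}\label{trunc}

The companion result \cite[Theorem~2.5]{pin} follows by the same method. Put $T(x):=x\ii{x<1}$ and, for $a\ge0$ and $c>0$,
\begin{equation*}
B^*_{a,c}:=\frac{2(e^{ac}-1)-ac}c.
\end{equation*}

\begin{proposition}\label{prop:trunc}
For each $c>0$, the equations $B^*_{a,c}=1$ and $a\,B^*_{a,c}=\si^2$ have exactly one positive solution each, denoted by $A_c$ and $A_{c,\si}$, respectively. If $\si^2\le A_c$, then $0<B^*_{\si^2,c}\le1$. If $\si^2\ge A_c$, then $B_{c,\si}:=\si^2/A_{c,\si}\ge1$.
\end{proposition}

\begin{theorem}[Pinelis \cite{pin}]\label{th:trunc}
Given $c>0$, let
\begin{equation*}
(a,b):=\begin{cases}(\si^2,1)&\text{if }\si^2\le A_c,\\
(A_{c,\si},B_{c,\si})&\text{if }\si^2\ge A_c.\end{cases}
\end{equation*}
Then, under \eqref{eq:class},
\begin{equation}\label{eq:trunc}
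\E e^{cT(X)}\ge\E\exp\{c\,T(X_{a,b})\},
\end{equation}
with equality if and only if $X\D X_{a,b}$.
\end{theorem}

\subsection{The two proofs: discussion and comparison}\label{discussion}

Bounding an expectation by means of a polynomial that lies on one side of the integrand is the method of Chebyshev and Markov; see \cite{karlin-studden}. Scarf's bound \cite{scarf} on the mean of a Winsorized r.v.\ is a well-known example with two prescribed moments. The same duality is used in \cite{pin-tilted} to bound the mean of the tilted distribution.

The only earlier proof of Theorem~\ref{th:win} known to us is that of \cite{pin}. (We rely on the arXiv text; the full text of the journal version was not available to us.) It has four stages.
\begin{enumerate}[(i)]
\item A parabola tangent to $e^{cW}$ at two points gives \eqref{eq:fixed}.
\item The moment $\E\exp\{c\,W(X_{a,\si^2/a})\}$ is minimized in $c$. The resulting expression,
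\[
\frac{a(1+a)(a/\si^2)^{-1/(1+a)}}{a^2+\si^2},
\]
is then minimized in $a$, by showing that its logarithmic derivative equals $\ell_1(a)/(1+a)^2$.
\item The sign pattern of $\ell_1$, needed in (ii), is found by differentiating again and solving a polynomial inequality in $a$ and $\si^2$.
\item The two minimizations are matched by an argument by contradiction, which gives \eqref{eq:ident}.
\end{enumerate}

Our argument for a fixed $c$ is closely related to stage (i). Lemma~\ref{lem} below amounts to using a parabola that may jump at $x=1$; when $b=b^*_{a,c}$ the jump vanishes, and one recovers Pinelis's parabola. The gain from allowing the jump is that the transcendental relation $b=b^*_{a,c}$ need not be maintained as $c$ varies. One can keep the products $ab$ and $ac$ constant instead. Stages (ii) and (iii) are then replaced by the remark that $(e^c-L)/c^2$ is strictly convex in $c>0$ when $L<1$, and stage (iv) is replaced by a substitution.

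The ingredients of the lemma are classical. Splitting according to the event $\{X<1\}$ is mentioned in \cite[Subsection~2.3]{pin} as a possible way to reduce the problem to two-valued r.v.'s. For $\E X=0$, estimate \eqref{eq:linear} below is a linearized form of the Cauchy--Schwarz bound on the mean of $X$ over an event; see Mallows and Richter \cite{mallows-richter} for such bounds. Dividing the exponential series by the square of its argument is familiar from proofs of Bennett's inequality \cite{bennett}. The estimate of $\P(X\ge1)$ in the proof of Theorem~\ref{th:trunc} follows the usual proof of Cantelli's inequality.

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Proposition~\ref{prop:win}]
(I) The derivative of $b^*_{a,c}$ in $a\ge0$ is $2e^{c+ac}-1>0$, and $b^*_{0,c}=2(e^c-1)/c>2$. So $b^*_{a,c}>2$, and $a\,b^*_{a,c}$ is an increasing bijection of $(0,\infty)$ onto itself.

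(II) In terms of $b=\si^2/a$,
\begin{equation}\label{eq:l1}
\ell_1(a)=\frac{2(1+a)(b-1)}{a+b}-\ln b.
\end{equation}
As $a\downarrow0$, the fraction tends to $2$ and $\ln b\to\infty$. At $b=2$, the fraction exceeds $1$ and hence exceeds $\ln2$.
\end{proof}

From now on, $p:=\P(X\ge1)$ and $q:=1-p$.

\begin{lemma}\label{lem}
Assume \eqref{eq:class}, and let $a,b,c>0$ with $ab=\si^2$. Then
\begin{equation}\label{eq:lem}
\E e^{cX}\ii{X<1}\ge q\,g(-ac)-p\,\tfrac{bc}2\,e^{-ac}.
\end{equation}
If $b\ge1$, then equality holds if and only if $X\D X_{a,b}$.
\end{lemma}

\begin{proof}
Let $J:=\ii{X<1}$ and $Y:=b-(a+b)J$, so that $Y$ equals $-a$ or $b$, with probabilities $q$ and $p$. Since $\E X^2+\E Y^2\le ab+a^2q+b^2p=(a+b)(aq+bp)$, we have
\[
0\le\E(X-Y)^2\le(a+b)(aq+bp+2\E XJ)-2b\E X.
\]
Thus
\begin{equation}\label{eq:linear}
\E XJ\ge-\frac{aq+bp}2+\frac{b\E X}{a+b},
\end{equation}
with strict inequality unless $X=Y$ almost surely. Multiply the tangent-line inequality $e^{cX}\ge e^{-ac}(1+ac+cX)$ by $J$, take expectations, and use \eqref{eq:linear}. This gives
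\begin{equation}\label{eq:lem+}
\E e^{cX}J\ge q\,g(-ac)-p\,\tfrac{bc}2\,e^{-ac}+c\,e^{-ac}\,\frac{b\E X}{a+b},
\end{equation}
which implies \eqref{eq:lem}. Equality in \eqref{eq:lem} forces $\E X=0$ and $X=Y$ almost surely, whence $X\D X_{a,b}$. Conversely, if $X\D X_{a,b}$ and $b\ge1$, then $aq=bp$, and both sides of \eqref{eq:lem} equal $q\,e^{-ac}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:win}]
Add $p\,e^c$ to both sides of \eqref{eq:lem}. For all $a,b,c>0$ with $ab=\si^2$, we get
\begin{equation}\label{eq:key}
\E e^{cW(X)}\ge q\,U+p\,V,\quad\text{where}\quad U:=g(-ac),\quad V:=e^c-\tfrac{bc}2\,e^{-ac}.
\end{equation}

\emph{Fixed $c$.} By the definition of $b^*_{a,c}$, one has $V-U=\frac c2\,e^{-ac}(b^*_{a,c}-b)$. So the choice $(a,b)=(a_{c,\si},b_{c,\si})$ makes $V=U$, and \eqref{eq:key} becomes $\E e^{cW(X)}\ge U$. As $b>1$, the lemma shows that equality holds exactly when $X\D X_{a,b}$. This proves \eqref{eq:fixed} with its equality case, and shows that for this choice
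\begin{equation}\label{eq:LUV}
L_{W;c,\si}=U=V.
\end{equation}

\emph{The identities.} Write $\al,\be,\ga,L$ for $a_\si,b_\si,c_\si,L_{W;\si}$, so that $\al\be=\si^2$ and $\be=e^{\ga+\al\ga}$. By \eqref{eq:l1}, the equation $\ell_1(\al)=0$ reads $\ga(\al+\be)=2(e^{\ga+\al\ga}-1)$, that is, $\be=b^*_{\al,\ga}$. By Proposition~\ref{prop:win}(I), this gives \eqref{eq:ident}, and hence $L=L_{W;\ga,\si}$. Since $\be e^{-\al\ga}=e^\ga$, formula \eqref{eq:LUV} at $c=\ga$ says that
\begin{equation}\label{eq:L}
L=g(-\al\ga)<1\quad\text{and}\quad L=e^\ga(1-\ga/2).
\end{equation}
In particular, \eqref{eq:values} is established.

\emph{Arbitrary $c$.} Now use \eqref{eq:key} with $a=\al\ga/c$ and $b=\be c/\ga$. Then $U=L$ and $V=e^c-\frac{e^\ga}{2\ga}c^2$, so that
\begin{equation}\label{eq:gap}
\E e^{cW(X)}\ge L+p\,h(c),\quad\text{where}\quad h(c):=e^c-L-\frac{e^\ga}{2\ga}\,c^2.
\end{equation}
Clearly $h'(\ga)=0$, and $h(\ga)=0$ by \eqref{eq:L}. Therefore the function
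\[
\frac{h(c)}{c^2}=\frac{1-L}{c^2}+\frac1c+\sum_{k=0}^\infty\frac{c^k}{(k+2)!}-\frac{e^\ga}{2\ga}
\]
also vanishes at $\ga$ together with its derivative. Since $L<1$, this function is strictly convex on $(0,\infty)$. Hence $h(c)>0$ for all positive $c\ne\ga$. Taking $X=X_{a_{c,\si},b_{c,\si}}$ in \eqref{eq:gap}, for which $p>0$, we get $L_{W;c,\si}>L$ for all such $c$. This proves \eqref{eq:any} with its equality case.

\emph{Uniqueness of $a_\si$.} Whichever zero $\al$ of $\ell_1$ was chosen, we have shown that $\al=a_{\ga,\si}$, where $\ga$ is the unique minimizer of $c\mapsto L_{W;c,\si}$. The latter function does not depend on that choice. So $\ell_1$ has only one zero in $(0,\si^2)$, and its signs on the two sides are given by Proposition~\ref{prop:win}(II).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trunc}]
We have $B^*_{0,c}=0$, and the derivative of $B^*_{a,c}$ in $a\ge0$ is $2e^{ac}-1\ge1$. So $B^*_{a,c}$ and $a\,B^*_{a,c}$ are increasing bijections of $(0,\infty)$ onto itself. This gives every claim but the last. If $\si^2\ge A_c=A_cB^*_{A_c,c}$, then $A_{c,\si}\ge A_c$, and so $B_{c,\si}=B^*_{A_{c,\si},c}\ge1$.
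\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:trunc}]
In both cases $ab=\si^2$ and $b\ge1$. Add $p$ to both sides of \eqref{eq:lem+} and use the identity $1-g(-ac)=\frac c2\,e^{-ac}B^*_{a,c}$. With $\delta:=b-B^*_{a,c}$, the result is
\begin{equation}\label{eq:R}
\E e^{cT(X)}\ge g(-ac)+\tfrac c2\,e^{-ac}R(X),\quad\text{where}\quad R(X):=\frac{2b\E X}{a+b}-\delta p.
\end{equation}
By Lemma~\ref{lem}, a zero-mean $X$ gives equality in \eqref{eq:R} if and only if $X\D X_{a,b}$. It is therefore enough to show that $R(X)\ge R(X_{a,b})=-\delta a/(a+b)$, with strict inequality when $\E X>0$.

If $\si^2\ge A_c$, then $\delta=0$, and this is immediate. If $\si^2\le A_c$, then $a=\si^2$, $b=1$ and $0\le\delta<1$. In this case
\[
(1+a)^2p\le\E(X+a)^2\le a+2a\E X+a^2\le(1+a)(a+2\E X),
\]
and so
\[
R(X)\ge-\frac{\delta a}{1+a}+\frac{2(1-\delta)\E X}{1+a},
\]
as required.
\end{proof}

\end{document}
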